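# Two Inequalities Suffice: A Short Convergence Proof for AdaSC-Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSC-Muon is a distributed version of Muon that compresses and orthogonalizes momentum in shared, periodically updated singular subspaces. Its convergence theorem was proved by passing through six nuclear norms and tracking the perturbation errors along the way. We give a shorter proof that avoids this chain. The key observation is that the stored bases define a reference direction, against which both the truncated SVD and the actual update can be tested. This gives two linear inequalities, and one identity turns them into the descent bound. The remaining errors are bounded by one-step inductions. We recover the full theorem under the original assumptions, with its compression terms smaller by a factor $\sqrt r$, where $r$ is the subspace rank. The argument also covers the diagonal variant of the method, which the original theorem does not.

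## 1 Introduction

Muon updates a weight matrix along its orthogonalized momentum (Jordan et al., 2024). EF21-Muon distributes this update by letting workers send compressed momentum differences (Gruntkowska et al., 2026). AdaSC-Muon (Anonymous, 2026) sends a full-size correction only once every $T$ iterations and uses the corrected momentum to select rank-$r$ left and right bases. In between, workers communicate only $r\times r$ matrices. Theorem 1 of that paper bounds the average expected nuclear norm of the gradient, for every rank, period, step size and momentum parameter.

The difficulty is that the update depends on two different approximations of the momentum. An older matrix $C$ determines the bases $Q_L,Q_R$, while a newer matrix $\widehat B$ determines the direction $W$ within them. The original proof connects the two through nuclear-norm perturbation bounds, both in the subspace and in the full space.

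**Our approach.** We connect them through the single matrix $V=Q_LQ_R^\top$. The inner product $\langle C,V\rangle$ is the sum of the top $r$ of the $n$ singular values of $C$. Moreover, $-V$ has coordinates $-I_r$ in the stored bases, so it is one of the candidates over which the algorithm minimizes. Hence, for every $U$ with $\|U\|_{\mathrm{op}}\le1$,

$$\Big\langle C,\;U-\frac nrV\Big\rangle\le0,\qquad \langle\widehat B,\;W+I_r\rangle\le0 .$$

These inequalities are linear in $C$ and $\widehat B$, so the approximation errors appear by subtraction. Our contributions are the following.

- We prove the AdaSC-Muon convergence theorem at full strength, without estimating the nuclear norm of any projected matrix. The complete proof is Appendix A and uses no result from the original paper.
- The coefficient $2n$ of the compression terms improves to $2n/\sqrt r$ with no additional work.
- The same proof applies to diagonal transmission and to any feasible direction that does at least as well as $-I_r$.

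## 2 Related Work and Preliminaries

### 2.1 Related Work

**AdaSC-Muon.** The algorithm and theorem are due to Anonymous (2026), whose Appendix A is the only earlier proof we know. We keep its choice of error terms, its use of the $r/n$ share of the leading singular values, and its observation that projected error feedback starts from the error left by the last full correction. Section 3.3 describes what we change.

**Momentum and linear minimization.** Separating momentum error into drift and noise follows Cutkosky & Mehta (2020). Kovalev (2025) and Pethick et al. (2025) analyze momentum in general norms, and Shen et al. (2025) use an auxiliary noise-free momentum for Muon, as we do. Testing the output of a linear minimization oracle (LMO) against a feasible competitor is a standard step in Frank–Wolfe analysis (Jaggi, 2013; Mokhtari et al., 2020). What we add is the choice of $-Q_LQ_R^\top$ as the competitor and the resulting decomposition (A.2).

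**Compression with error feedback.** The contraction argument for compressed differences comes from EF21 (Richtárik et al., 2021). It was combined with momentum by Fatkhullin et al. (2023), with normalized steps by Khirirat et al. (2024), and with Muon by Gruntkowska et al. (2026). Our compression estimates are instances of this argument.

**Low-rank and inexact Muon updates.** He et al. (2025) orthogonalize a low-rank approximation computed at each iteration. Yang et al. (2026) reuse bases over a stage but add a gradient correction outside the subspace, which AdaSC-Muon does not have. Shulgin et al. (2025) and Qian & Richtárik (2026) analyze inexact LMOs under accuracy assumptions relative to the exact solution or the optimal value. Our Corollary 1 instead uses a comparison with one fixed feasible point.

### 2.2 Preliminaries

**Problem setup.** There are $N$ workers, and the goal is to minimize $f=\frac1N\sum_{j=1}^Nf_j$ over $\mathbb R^{m\times n}$, with $n\le m$. Worker $j$ has access to stochastic gradients $\nabla f_j(X;\xi_j)$. As in the original analysis, each sample $\xi_j^k$ is independent of the past and of the other workers' samples, and compressor randomness is independent of the past and of the compressor's input.

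**Matrix notation.** We write $\langle A,D\rangle=\operatorname{tr}(A^\top D)$, and $s_1(A)\ge s_2(A)\ge\cdots$ for singular values. The spectral, nuclear and Frobenius norms satisfy

$$|\langle A,D\rangle|\le\|A\|_*\|D\|_{\mathrm{op}},\qquad \|A\|_{\mathrm F}\le\|A\|_*,\qquad \|A\|_{\mathrm F}\le\sqrt{\operatorname{rank}A}\,\|A\|_{\mathrm{op}}. \tag{1}$$

The map $\mathrm{SVD}_r(A)$ returns leading singular vectors $Q_L\in\mathbb R^{m\times r}$ and $Q_R\in\mathbb R^{n\times r}$. They have orthonormal columns and satisfy $Q_L^\top AQ_R=\mathrm{Diag}(s_1(A),\dots,s_r(A))$, where zero singular values are allowed. The vector of diagonal entries of $A$ is $\operatorname{diag}(A)$. For random matrices and vectors we use the norm $\|A\|_{\mathrm{rms}}=(\mathbb E\|A\|_{\mathrm F}^2)^{1/2}$, which is at least $\mathbb E\|A\|_{\mathrm F}$.

**Muon.** The matrix $\operatorname{polar}(A)$ is obtained by replacing each positive singular value of $A$ by one, so $\langle A,\operatorname{polar}(A)\rangle=\|A\|_*$. By (1), $\mathrm{LMO}(A)=-\operatorname{polar}(A)$ minimizes $\langle A,D\rangle$ over $\|D\|_{\mathrm{op}}\le1$.

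## 3 A Short Analysis of AdaSC-Muon

### 3.1 Algorithm Description

Worker $j$ holds a momentum $M_j^k$, a full approximation $C_j^k$ and a projected approximation $\widehat B_j^k$. Their averages over workers are $\overline M^k$, $C^k$ and $\widehat B^k$. By linearity, the server can maintain the last two from the compressed messages, so we omit the communication steps. Write

$$P^k(A)=(Q_L^k)^\top AQ_R^k .$$

This map is linear and does not increase the Frobenius norm.

**Algorithm 1: AdaSC-Muon (Anonymous, 2026)**

*Input:* $X^0$, step size $\eta>0$, momentum parameter $\beta\in(0,1]$, rank $1\le r\le n$, period $T\ge1$, compressors $\mathcal C_{\mathrm a},\mathcal C_{\mathrm b}$.

Set $M_j^0=C_j^0=\nabla f_j(X^0)$. For $k=0,\dots,K-1$:

1. If $k\ge1$, set $M_j^k=(1-\beta)M_j^{k-1}+\beta\nabla f_j(X^k;\xi_j^k)$.
2. If $T$ divides $k$, update the bases:
   - if $k\ge1$, set $C_j^k=C_j^{k-1}+\mathcal C_{\mathrm a}(M_j^k-C_j^{k-1})$;
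   - set $(Q_L^k,Q_R^k)=\mathrm{SVD}_r(C^k)$ and $\widehat B_j^k=P^k(C_j^k)$.
3. If $T$ does not divide $k$, keep the bases and all $C_j$ unchanged, and set $\widehat B_j^k=\widehat B_j^{k-1}+\mathcal C_{\mathrm b}\big(P^k(M_j^k)-\widehat B_j^{k-1}\big)$.
4. Set $W^k=\mathrm{LMO}(\widehat B^k)$, $O^k=Q_L^kW^k(Q_R^k)^\top$ and $X^{k+1}=X^k+\eta O^k$.

This is Option I of the original paper. In Option II, the compressor $\mathcal C_{\mathrm b}$ acts on $\mathbb R^r$, and step 3 uses $\mathrm{Diag}(\mathcal C_{\mathrm b}(\operatorname{diag}Y))$ in place of $\mathcal C_{\mathrm b}(Y)$.

### 3.2 Convergence Analysis

The assumptions are those of the original theorem.

**Assumption 1** (Lower Boundedness)**.** *The function $f$ has a finite lower bound $f^\star$.*

**Assumption 2** (Smoothness)**.** *The gradients $\nabla f$ and $\nabla f_j$ are Lipschitz from the spectral norm to the nuclear norm, with constants $L$ and $L_j$.*

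**Assumption 3** (Stochastic Gradients)**.** *At every $X$, the error $\nabla f_j(X;\xi_j)-\nabla f_j(X)$ has mean zero and expected squared Frobenius norm at most $\sigma^2$.*

**Assumption 4** (Contractive Compressors)**.** *For $i\in\{\mathrm a,\mathrm b\}$, some $\alpha_i\in(0,1]$ satisfies $\mathbb E\|\mathcal C_i(A)-A\|_{\mathrm F}^2\le(1-\alpha_i)\|A\|_{\mathrm F}^2$ on all inputs $A$.*

Put $\Delta=f(X^0)-f^\star$, $\overline L=\frac1N\sum_{j=1}^NL_j$, $\rho_i=\sqrt{1-\alpha_i}$, and

$$u=\sqrt{\frac\beta{2-\beta}},\qquad a=\frac n{\sqrt r}+\sqrt n,\qquad b=\frac{2n}{\sqrt r},\qquad \Gamma_T=\frac{2T\rho_{\mathrm a}}{1-\rho_{\mathrm a}}+\frac{\rho_{\mathrm b}-\rho_{\mathrm b}^T}{1-\rho_{\mathrm b}} .$$

**Theorem 1** (Convergence of AdaSC-Muon)**.** *Under Assumptions 1–4, for all $\eta>0$, $\beta\in(0,1]$ and $K\ge1$, Algorithm 1 satisfies*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_*\le\frac{n\Delta}{rK\eta}+\eta\mathcal L_\beta+\frac{a\sigma u}{\sqrt N}+\beta\sigma(1+u)\left[b\,\Gamma_T+\frac{a(T-1)}{\sqrt N}\right], \tag{2}$$

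*where*

$$\mathcal L_\beta=\frac{nL}{2r}+\Big(\frac nr+1\Big)L\,\frac{1-\beta}\beta+a(T-1)L+b\,\overline L\,\Gamma_T .$$

**Corollary 1** (Diagonal Transmission and Inexact Directions)**.** *The bound (2) also holds in each of the following settings.*

*(i) Option II, with Assumption 4 for $\mathcal C_{\mathrm b}$ imposed on $\mathbb R^r$.*

*(ii) Option I, with $W^k$ replaced by any matrix that is determined by the history through iteration $k$ and satisfies $\|W^k\|_{\mathrm{op}}\le1$ and $\langle\widehat B^k,W^k\rangle\le-\operatorname{tr}\widehat B^k$.*

**Discussion.** Replacing $b$ by $2n$ in both places gives exactly Theorem 1 of Anonymous (2026). Since $b\le2n$, that theorem follows, together with the rate and communication bounds derived from it. For example, $\eta=K^{-3/4}$ and $\beta=K^{-1/2}$ give the rate $\mathcal O(K^{-1/4})$. The factor $\sqrt r$ affects only lower-order terms of this rate. The original proof loses it by passing through the spectral norm and could also be adjusted to save it.

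Corollary 1(ii) permits the choice $W^k=-I_r$, which needs no projected messages. Thus a bound of the form (2) does not by itself show a benefit from communicating between basis updates.

**Proof sketch.** Write $\|\nabla f(X^k)\|_*$ as an inner product with $U=\operatorname{polar}(\nabla f(X^k))$. Subtracting the two inequalities of Section 1 leaves three inner products, containing the errors $\nabla f(X^k)-\overline M^k$, $\overline M^k-C^k$ and $P^k(\overline M^k)-\widehat B^k$. One induction bounds the first error and the distance the momentum moves per step. The other two errors come from contractive tracking of this slowly moving momentum. Smoothness and telescoping finish the proof. Appendix A gives every step, and Appendix B proves the corollary.

### 3.3 Comparison with the Original Proof

The main simplification is in the descent inequality. Equations (A.7)–(A.21) of Anonymous (2026) bound each of the quantities

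$$\|\widehat B^k\|_*,\quad\|P^k(\overline M^k)\|_*,\quad\|P^k(C^k)\|_*,\quad\|C^k\|_*,\quad\|\overline M^k\|_*,\quad\|\nabla f(X^k)\|_*$$

from below in terms of the next. Four of these five steps are perturbation estimates. The error $\overline M^k-C^k$ is estimated both with and without projection, and the pieces are converted between norms and recombined. Our equation (A.2) replaces this chain, and each of the three errors occurs in it once.

Two further savings use standard tools. Treating the average as an extra worker lets one induction replace the separate local and global momentum expansions and their double sums. Measuring compression errors in $\|\cdot\|_{\mathrm{rms}}$ lets Assumption 4 apply directly, without conditional Jensen inequalities. The resulting proof has 10 numbered displays against 64, although some of that difference reflects elementary facts that the original spells out.

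## 4 Conclusion

The AdaSC-Muon descent bound follows from comparing both the stored momentum and the computed update with the direction $Q_LQ_R^\top$. This comparison removes the nuclear-norm perturbation analysis. It yields the full convergence theorem with smaller compression terms, and it extends to diagonal transmission.

## AI Use Statement

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## References

Anonymous. AdaSC-Muon: Adaptive subspace compression for communication-efficient Muon training. Submission to ICLR 2027, 2026.

Ashok Cutkosky and Harsh Mehta. Momentum improves normalized SGD. In *International Conference on Machine Learning*, 2020.

Ilyas Fatkhullin, Alexander Tyurin, and Peter Richtárik. Momentum provably improves error feedback! *Advances in Neural Information Processing Systems*, 36, 2023.

Kaja Gruntkowska, Alexander Gaponov, Zhirayr Tovmasyan, and Peter Richtárik. Error feedback for Muon and friends. In *International Conference on Learning Representations*, 2026.

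Chuan He, Zhanwang Deng, and Zhaosong Lu. Low-rank orthogonalization for large-scale matrix optimization with applications to foundation model training. *arXiv:2509.11983*, 2025.

Martin Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

Keller Jordan, Yuchen Jin, Vlado Boza, Jiacheng You, Franz Cesista, Laker Newhouse, and Jeremy Bernstein. Muon: An optimizer for hidden layers in neural networks. kellerjordan.github.io/posts/muon, 2024.

Sarit Khirirat, Abdurakhmon Sadiev, Artem Riabinin, Eduard Gorbunov, and Peter Richtárik. Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. *arXiv:2410.16871*, 2024.

Dmitry Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. *arXiv:2503.12645*, 2025.

Aryan Mokhtari, Hamed Hassani, and Amin Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *Journal of Machine Learning Research*, 21, 2020.

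Thomas Pethick, Wanyun Xie, Kimon Antonakopoulos, Zhenyu Zhu, Antonio Silveti-Falls, and Volkan Cevher. Training deep learning models with norm-constrained LMOs. *arXiv:2502.07529*, 2025.

Xun Qian and Peter Richtárik. Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. *arXiv:2606.21581*, 2026.

Peter Richtárik, Igor Sokolov, and Ilyas Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *Advances in Neural Information Processing Systems*, 34, 2021.

Wei Shen, Ruichuan Huang, Minhui Huang, Cong Shen, and Jiawei Zhang. On the convergence analysis of Muon. *arXiv:2505.23737*, 2025.

Egor Shulgin, Sultan AlRashed, Francesco Orabona, and Peter Richtárik. Beyond the ideal: Analyzing the inexact Muon update. *arXiv:2510.19933*, 2025.

Sifan Yang, Hongyi Tao, Dingzhi Yu, Haomin Bai, Wei Jiang, Silin Gao, Pi Bu, and Lijun Zhang. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. *arXiv:2610.19844*, 2026.

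# Appendix

## A Proof of Theorem 1

Let $\kappa=n/r$. Every step satisfies $\|X^{k+1}-X^k\|_{\mathrm{op}}\le\eta$. In particular, the objective value and the exact gradients at each iterate are bounded random variables.

**Descent inequality.** Fix $k$ and omit it from superscripts. Put $G=\nabla f(X^k)$, $U=\operatorname{polar}(G)$ and $V=Q_LQ_R^\top$. Then

$$\langle C,U-\kappa V\rangle\le0,\qquad\langle\widehat B,W+I_r\rangle\le0. \tag{A.1}$$

For the first inequality, note that $(Q_L,Q_R)=\mathrm{SVD}_r(C)$ at every iteration, because $C$ and the bases change together. Hence $\langle C,U\rangle\le\sum_{i\le n}s_i(C)\le\kappa\sum_{i\le r}s_i(C)=\kappa\langle C,V\rangle$. The second inequality holds because $-I_r$ is feasible for the LMO.

Since $U+\kappa O=(U-\kappa V)+\kappa Q_L(W+I_r)Q_R^\top$, we obtain from (A.1)

$$\begin{aligned}
\|G\|_*+\kappa\langle G,O\rangle
&=\langle G-\overline M,U+\kappa O\rangle+\langle\overline M,U-\kappa V\rangle+\kappa\langle P(\overline M),W+I_r\rangle\\
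&\le\langle G-\overline M,U+\kappa O\rangle+\langle\overline M-C,U-\kappa V\rangle+\kappa\langle P(\overline M)-\widehat B,W+I_r\rangle .
\end{aligned}\tag{A.2}$$

The matrices $U,V,O,W,I_r$ have spectral norm at most one. The first has rank at most $n$, and the others have rank at most $r$. By (1), both $U+\kappa O$ and $U-\kappa V$ have Frobenius norm at most $\sqrt n+\kappa\sqrt r=a$. Likewise $\kappa\|W+I_r\|_{\mathrm F}\le b$ and $\|U+\kappa O\|_{\mathrm{op}}\le1+\kappa$.

Integrating Assumption 2 along the step gives $f(X^{k+1})\le f(X^k)+\eta\langle G,O\rangle+L\eta^2/2$. Therefore, for any splitting $\overline M=H+Z$, applying (1) and Cauchy–Schwarz to (A.2) yields

$$\begin{aligned}
\|G\|_*\le{}&\frac\kappa\eta\big[f(X^k)-f(X^{k+1})\big]+\frac{\kappa L\eta}2+(1+\kappa)\|G-H\|_*+a\|Z\|_{\mathrm F}\\
&+a\|\overline M-C\|_{\mathrm F}+b\|P(\overline M)-\widehat B\|_{\mathrm F}.
\end{aligned}\tag{A.3}$$

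**Momentum errors.** Let $G_j^k=\nabla f_j(X^k)$, $\varepsilon_j^k=\nabla f_j(X^k;\xi_j^k)-G_j^k$ and $\sigma_j=\sigma$. Use the index $j=0$ for averages over workers, so that $G_0^k=\nabla f(X^k)$ and $M_0^k=\overline M^k$, and set $L_0=L$ and $\sigma_0=\sigma/\sqrt N$. By Assumption 3 and independence across workers, for every $0\le j\le N$ the noise $\varepsilon_j^k$ has mean zero given the past, and $\|\varepsilon_j^k\|_{\mathrm{rms}}\le\sigma_j$.

Split $M_j^k=H_j^k+Z_j^k$, where $H_j^0=G_j^0$, $Z_j^0=0$, and

$$H_j^k=(1-\beta)H_j^{k-1}+\beta G_j^k,\qquad Z_j^k=(1-\beta)Z_j^{k-1}+\beta\varepsilon_j^k. \tag{A.4}$$

We claim that

$$\|G_j^k-H_j^k\|_*\le\frac{1-\beta}\beta L_j\eta,\qquad\|Z_j^k\|_{\mathrm{rms}}\le u\sigma_j. \tag{A.5}$$

Both left sides vanish at $k=0$. Suppose the bounds hold at $k-1$. Since $\|G_j^k-G_j^{k-1}\|_*\le L_j\eta$, we have $\|G_j^k-H_j^{k-1}\|_*\le L_j\eta/\beta$. The first bound follows from $G_j^k-H_j^k=(1-\beta)(G_j^k-H_j^{k-1})$. For the second, $\mathbb E\langle Z_j^{k-1},\varepsilon_j^k\rangle=0$ gives $\|Z_j^k\|_{\mathrm{rms}}^2\le[(1-\beta)^2u^2+\beta^2]\sigma_j^2=u^2\sigma_j^2$.

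The same estimates bound each momentum increment:

$$\|M_j^k-M_j^{k-1}\|_{\mathrm{rms}}=\beta\big\|(G_j^k-H_j^{k-1})+\varepsilon_j^k-Z_j^{k-1}\big\|_{\mathrm{rms}}\le d_j:=L_j\eta+\beta\sigma_j(1+u). \tag{A.6}$$

**Compression errors.** Conditioning on a random input $A$ in Assumption 4 gives $\|\mathcal C_i(A)-A\|_{\mathrm{rms}}\le\rho_i\|A\|_{\mathrm{rms}}$. Fix a worker $j\ge1$ and put $\gamma=T\rho_{\mathrm a}/(1-\rho_{\mathrm a})$. At every basis update $\tau$, we have $\|M_j^\tau-C_j^\tau\|_{\mathrm{rms}}\le\gamma d_j$. Indeed, the error is zero at $\tau=0$, and by induction and (A.6),

$$\|M_j^{\tau+T}-C_j^{\tau+T}\|_{\mathrm{rms}}\le\rho_{\mathrm a}\|M_j^{\tau+T}-C_j^\tau\|_{\mathrm{rms}}\le\rho_{\mathrm a}(T+\gamma)d_j=\gamma d_j. \tag{A.7}$$

Next let $e_j^k=\|P^k(M_j^k)-\widehat B_j^k\|_{\mathrm{rms}}$. The map $P^k$ does not increase the Frobenius norm and is constant within a period. Hence

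$$e_j^\tau=\|P^\tau(M_j^\tau-C_j^\tau)\|_{\mathrm{rms}}\le\gamma d_j,\qquad e_j^k\le\rho_{\mathrm b}(e_j^{k-1}+d_j)\quad(\tau<k<\tau+T). \tag{A.8}$$

It follows that $e_j^k\le\big(\gamma+\sum_{t=1}^{T-1}\rho_{\mathrm b}^t\big)d_j=(\Gamma_T-\gamma)d_j$ for all $k$.

Now average over workers, and put $\overline d=\frac1N\sum_{j=1}^Nd_j=\overline L\eta+\beta\sigma(1+u)$. With $\tau=T\lfloor k/T\rfloor$ we have $\overline M^k-C^k=(\overline M^k-\overline M^\tau)+(\overline M^\tau-C^\tau)$. Using (A.6) with $j=0$ for the first difference gives

$$\|\overline M^k-C^k\|_{\mathrm{rms}}\le(T-1)d_0+\gamma\overline d,\qquad\|P^k(\overline M^k)-\widehat B^k\|_{\mathrm{rms}}\le(\Gamma_T-\gamma)\overline d. \tag{A.9}$$

**Summation.** Take expectations in (A.3) with $H=H_0^k$ and $Z=Z_0^k$. Insert (A.5) and (A.9), use $a\le b$, and average over $k=0,\dots,K-1$. The objective values telescope, and Assumption 1 gives

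$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_*\le\frac{\kappa\Delta}{K\eta}+\frac{\kappa L\eta}2+(1+\kappa)\frac{1-\beta}\beta L\eta+\frac{a\sigma u}{\sqrt N}+a(T-1)d_0+b\,\Gamma_T\overline d. \tag{A.10}$$

Substituting the values of $\kappa$, $d_0$ and $\overline d$ gives (2). ∎

## B Proof of Corollary 1

**Diagonal transmission.** At a basis update, $\widehat B^\tau=P^\tau(C^\tau)$ is diagonal, and Option II adds only diagonal corrections. So every $\widehat B^k$ and every $W^k$ is diagonal, as also noted in Appendix E.3 of Anonymous (2026). The last inner product in (A.2) therefore depends only on $\operatorname{diag}(P(\overline M)-\widehat B)$, and the last norm in (A.3) can be replaced by the Euclidean norm of this vector.

Redefine $e_j^k=\|\operatorname{diag}(P^k(M_j^k)-\widehat B_j^k)\|_{\mathrm{rms}}$. Both bounds in (A.8) still hold, because taking the diagonal does not increase the norm and $\mathcal C_{\mathrm b}$ is contractive on $\mathbb R^r$. Averaging gives the second bound of (A.9) for the diagonal, and (A.10) follows as before.

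**Inexact directions.** Appendix A uses only three properties of $W^k$: it does not depend on future randomness, it has spectral norm at most one, and it satisfies the second inequality in (A.1). These are the hypotheses of part (ii). ∎
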